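# Are Balancing Weights for Continuous Treatments Ever Doubly Robust?

Claude

*Autonomous unpublished manuscript*

## Abstract

Balancing weights built on finitely many features are consistent if the features capture the response function, or if the density-ratio model implicit in their dual is correct. Martinet (2020) extended this double robustness to continuous treatments. We ask when its second hypothesis can be met. On compact connected supports we show that, for any finite set of continuous features and almost every covariate distribution, the implicit model of entropy balancing contains no confounded treatment assignment at all. Quadratic regularization accommodates only finitely many odds ratios, and no confounded one with polynomial features. Empirical likelihood, in contrast, gives a full parametric family for all marginals. We also classify the exceptions for second-moment balancing of low-dimensional treatments. They come from Newton's shell theorem, and under quadratic regularization a scalar treatment must follow the semicircle law.

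## 1 PRELIMINARIES

A common argument for weights that directly balance treatment and covariates is that they fit a propensity score without appearing to. For the effect on the treated of a binary treatment, entropy balancing is consistent whenever the propensity score is logistic in the balanced features, whatever the covariate distribution [21]. Other regularizers have a similar dual interpretation [19]. Martinet [12] carried this interpretation over to arbitrary treatments in his framework of Covariate Balance via Discrepancy Minimization (CBDM). His Theorem 3(b) gives consistency for every response function, provided a finite-dimensional *implicit model* of the stabilized weights is well-specified.

To our knowledge, the data distributions that satisfy this hypothesis have not been studied. Finite-dimensional balancing for continuous treatments is developed in [2, 8, 17, 18], and [2] explicitly leaves double robustness aside. Other guarantees use a growing number of constraints [1, 16], an infinite-dimensional discrepancy [9], or an explicit propensity model [11]. In dependence modeling, prescribed marginals are obtained by adding unrestricted main effects to an exponential family [15], which a finite-dimensional model cannot do.

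**Contributions.** The target of CBDM is the product of the marginals of the observational distribution itself. The true weights therefore satisfy a continuum of integral equations, while the implicit model has finitely many parameters. Counting equations does not settle the matter, since well-chosen features can make almost all of them redundant. We prove a rigidity theorem that limits this redundancy (Theorem 3). It yields the following picture for almost every covariate distribution (Theorem 2 and Proposition 2).

| Regularizer | Features | Confounded distributions in the implicit model |
|---|---|---|
| entropy, $w\log w$ | arbitrary | none |
| quadratic, $w^2$ | polynomial or tensor product | none |
| quadratic, $w^2$ | arbitrary | finitely many odds ratios |
| empirical likelihood, $-\log w$ | tensor product | one free parameter per interaction |

Entropy and the quadratic regularizer are the two examples proposed in [12]. Exceptional marginals do exist. Theorem 1 finds all of them for second moments and low-dimensional treatments.

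**Setting.** We observe i.i.d. copies of $(T,X,Y)$, assume ignorability, and write $Z=(T,X)$ and $\tau(z)=\mathbb E[Y\mid Z=z]$. Fix compact connected sets $\mathcal T\subset\mathbb R^{d_T}$ and $\mathcal X\subset\mathbb R^{d_X}$, each with more than one point, and let $\mathcal Z=\mathcal T\times\mathcal X$. A *design* is a distribution $P$ of $Z$ that satisfies the following.

**Assumption 1 (Overlap).** The marginals $P_T$ and $P_X$ have supports $\mathcal T$ and $\mathcal X$. With $Q=P_T\otimes P_X$, we have $dP=c\,dQ$ for a continuous $c>0$ on $\mathcal Z$.

The stabilized weight is $\phi=1/c$. The design is *confounded* if $c\not\equiv1$. Given marginals with full support, a continuous $c>0$ defines a design exactly when

$$
\int c(t,x)\,P_T(dt)=1\quad\forall x,\qquad \int c(t,x)\,P_X(dx)=1\quad\forall t. \tag{1}
$$

In particular, a confounded $c$ depends on both variables.

**Additional Notations.** The *rank* of a function $k$ on $\mathcal Z$ is the least number of terms in a representation $\sum_l u_l(t)v_l(x)$. If $k$ is continuous, the factors can be chosen continuous. The *odds ratio* of a nowhere vanishing $k$ is the function

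$$
\frac{k(t,x)\,k(t',x')}{k(t,x')\,k(t',x)}.
$$

Two functions have the same odds ratio if and only if their quotient has rank one. The odds ratio of a design is that of $c$, which is also that of its propensity score.

## 2 THE IMPLICIT MODEL

Let $\mathcal K$ be a continuous kernel with a finite-dimensional RKHS. Let $\mathcal H\subset C(\mathcal Z)$ be the span of this RKHS and the constants, and let $N=\dim\mathcal H$. A *regularizer* is a function $\rho\in C^2(0,\infty)$ with $\rho''>0$, extended to $0$ by its limit. Unlike [12], we allow this limit to be $+\infty$. With $\hat Q=\hat P_T\otimes\hat P_X$, the CBDM weights are

$$
\mathbf w=\operatorname*{arg\,min}_{0\le w_i\le W/n,\ \sum w_i=1}\ \mathrm{MMD}^2_{\mathcal K}\Big(\sum_i w_i\delta_{Z_i},\hat Q\Big)+\frac{\lambda}{n^2}\sum_i\rho(nw_i).
$$

We fix $\lambda>0$ and $W>\max\phi$. The function $g=1/(\rho')^{-1}$ is $C^1$, with $g'<0$, on the open interval $J=\rho'((0,\infty))$.

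**Definition 1 (Well-Specified Design).** A design is well-specified if $\rho'(\phi)\in\mathcal H$, that is, if $c=g(f)$ for some $f\in\mathcal H$.

Under Assumption 1 this is Definition 7 of [12]. It reads $\log c\in\mathcal H$ for entropy, $1/c\in\mathcal H$ for the quadratic regularizer, and $c\in\mathcal H$ for empirical likelihood. The positivity of $\phi$ that we assume is automatic in the entropy model, and is a restriction in the quadratic one.

Definition 1 is exactly what protects against an arbitrary response function. Part (a) below is a version of [12, Theorem 3(b)], and part (b) is its converse. All proofs are in the appendix.

**Proposition 1.**

(a) *If the design is well-specified, then $\sum_i|w_i-\phi(Z_i)/n|\to0$ in probability.*

(b) *Otherwise, there is $\delta>0$ such that the continuous response function $\tau=\rho'(\phi)$ satisfies $\sum_iw_i\tau(Z_i)\le\mathbb E_Q\tau-\delta+o_P(1)$.*

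In case (b), even with noiseless outcomes, weighted least squares fails to estimate the best constant approximation of the dose-response curve.

## 3 SPECIAL CASES

### 3.1 Empirical Likelihood and Covariance Balancing

For empirical likelihood the equations (1) are linear in the parameter. Their solutions form a family of Sarmanov type [10].

**Proposition 2.** *Let $\rho=-\log$, and let $\mathcal H$ be the tensor product of spaces with bases $(1,a_1(t),\dots,a_p(t))$ and $(1,b_1(x),\dots,b_q(x))$. For any marginals with full support, the well-specified designs are given by*

$$
c=1+\sum_{j,k}\theta_{jk}\,(a_j-\mathbb Ea_j)(b_k-\mathbb Eb_k),
$$

*where $\theta$ ranges over the open neighborhood of $0$ in $\mathbb R^{pq}$ on which $c>0$.*

The npCBGPS method [8] balances covariances by empirical likelihood. Section 3.3 of [12] substitutes the quadratic regularizer, and [17] uses entropy. Either substitution removes every confounded design from the model.

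**Proposition 3.** *Let $d_T=1$, let $\mathcal X$ be convex with nonempty interior, and let $\mathcal H=\operatorname{span}\{1,t,x_k,tx_k:k\le d_X\}$. With entropy or the quadratic regularizer, no confounded design is well-specified.*

*More generally, suppose that $\rho$ is real-analytic and that no odd central moment of $T$ of order at least three vanishes. Then a confounded design can be well-specified only if $\rho$ is a positive multiple of $-\log$ plus an affine function.*

### 3.2 Second Moments and Newton's Shell Theorem

Now take the polynomial kernel of degree two and $\rho(w)=w^\kappa$ with $\kappa>1$. Put $\alpha=1/(\kappa-1)$. For an integer $1\le r<2\alpha+2$, let $\nu_r$ be the probability on the unit ball of $\mathbb R^r$ with density proportional to $(1-|u|^2)^{\alpha-r/2}$. For $\gamma\in(1,\infty)^r$, let

$$
q_\gamma(u,v)=1+\sum_{j=1}^r\frac{u_j^2+v_j^2-2\gamma_ju_jv_j}{\gamma_j^2-1}.
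$$

**Theorem 1.** *Let $\mathcal T$ and $\mathcal X$ be convex with nonempty interior, and let $\min(d_T,d_X)<2\alpha+2$. A confounded design is well-specified if and only if there are $r$, $\gamma$ and affine maps $U,V$ onto $\mathbb R^r$ such that*

$$
U(T)\sim\nu_r,\qquad V(X)\sim\nu_r,\qquad c(t,x)\propto q_\gamma(U(t),V(x))^{-\alpha}.
$$

*For any marginals with the first two properties, every $\gamma$ gives such a design.*

For the quadratic regularizer this covers $d_T\le3$ and any number of covariates. Then $\nu_r$ is the law of $r$ coordinates of a uniform point of the sphere $S^3$. In particular, **a scalar treatment must have a semicircle distribution**, and so must the single index of the covariates that confounds it.

For $r=\alpha=1$, the function $c$ is the known transition kernel of the free Ornstein–Uhlenbeck process [4]. In general, the existence half of Theorem 1 is Newton's argument that an ellipsoidal shell exerts no force inside it, carried out in the possibly fractional dimension $2\alpha+2$ (cf. [20]). The new part is that no other designs occur.

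### 3.3 Entropy with Polynomial Kernels

For entropy, no degree helps with ordinary treatment distributions, although exceptions exist.

**Proposition 4.**

(a) *Let $\mathcal T$ be a box on which $P_T$ has a density bounded away from zero, and let $\mathcal X$ have nonempty interior. If $\log c$ is a polynomial, then $c\equiv1$.*

(b) *There is a confounded design on $[-1,1]^2$ for which $\log c$ is a polynomial of degree four.*

## 4 THEORY

### 4.1 Arbitrary Features

Any single design becomes well-specified once $\rho'(\phi)$ is included as a feature. The question is whether features fixed in advance can work without knowledge of the marginals. We formalize this with an adaptation of cube-null sets [7].

**Definition 2 (Negligible Set).** Let $\nu_0$ be a probability with support $\mathcal X$. Let $e_1,e_2,\ldots\in C(\mathcal X)$ be centered under $\nu_0$, with $\sum_l\|e_l\|_\infty<1$ and with $\operatorname{span}\{1,e_1,e_2,\dots\}$ dense in $C(\mathcal X)$. Let $\xi_l$ be i.i.d. uniform on $[-1,1]$. A set of distributions is *negligible* if, for all such $\nu_0$ and $(e_l)$, it almost surely does not contain

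$$
\nu_\xi=\Big(1+\sum_l\xi_le_l\Big)\nu_0 .
$$

The same definition applies on $\mathcal T$. Countable unions of negligible sets are negligible. An arbitrarily small random perturbation of any distribution with full support avoids a given negligible set.

**Theorem 2.** *Fix $\rho$ and $\mathcal H$. There is a negligible set of covariate distributions such that every well-specified design with $P_X$ outside this set satisfies the following.*

(a) *The function $c$ has rank at most $N+1$.*

(b) *If $\rho(w)=w\log w$, the design is unconfounded.*

(c) *If $\rho(w)=w^2$, its odds ratio belongs to a finite list that depends only on $\mathcal H$. Each entry gives at most one design per pair of marginals. If all features have finite rank, the design is unconfounded.*

The exceptional set does not depend on the assignment mechanism, and one set serves all polynomial degrees. By Proposition 1, for almost every covariate distribution and *every* confounded design with that marginal, entropy balancing is inconsistent for some continuous response function.

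The finite-rank conclusion in (a) cannot be strengthened to exclude any such design. By Proposition 2, each of them is well-specified for empirical likelihood with suitable features.

The list in (c) can contain any finite set of odds ratios of positive continuous finite-rank functions. Indeed, let $c_0=\sum_lu_lv_l$ be such a function. A design with its odds ratio has $c=c_0/(a(t)b(x))$, and (1) puts $a$ in the span of the $u_l$ and $b$ in the span of the $v_l$. The features $u_lv_{l'}/c_0$ then capture $\phi$ for all marginals. So quadratic weights can exploit a known odds ratio of this kind, but generically they cannot fit even one continuous parameter of it.

### 4.2 A Rigidity Theorem

Part (a) of Theorem 2 is a dimension count. A function of finite rank reduces (1) to finitely many equations, so counting goes no further. Parts (b) and (c) rest on the next result, which involves no probability.

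**Theorem 3.** *Let $\mathcal H\subset C(\mathcal Z)$ be finite-dimensional.*

(a) *The finite-rank functions of the form $e^f$, $f\in\mathcal H$, have at most countably many odds ratios.*

(b) *The finite-rank functions of the form $1/f$, $0<f\in\mathcal H$, have finitely many odds ratios.*

(c) *If $f>0$ is continuous and both $f$ and $1/f$ have finite rank, then $f$ has rank one.*

No smoothness is assumed, but connectedness is essential: on finite supports every function has finite rank. This is where continuous and discrete data differ.

### 4.3 Other Numerators

When the dose-response model is correct, the weights $\omega(T)\phi(Z)$ also remove confounding [13]. Call a design *well-specified up to the numerator* if $\rho'(\omega\phi)\in\mathcal H$ for some continuous $\omega>0$ on $\mathcal T$.

Special mechanisms have this weaker property for every $P_X$. For entropy, the mechanism (3) in the appendix is one. However, they constrain the distribution of the treatment.

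**Theorem 4.** *Fix $\rho$, $\mathcal H$ and any $P_X$. There is a negligible set of treatment distributions outside which conclusions (a)–(c) of Theorem 2 hold for all designs that are well-specified up to the numerator.*

## 5 CONCLUSION

For continuous treatments and covariates, the regularizer determines whether the implicit model of finite-dimensional balancing describes any confounded data. With generic marginals, entropy gives no such model, and quadratic regularization gives none with a free parameter. Empirical likelihood gives one for all marginals. These results do not concern universal kernels or growing feature spaces. We leave open Theorem 1 in higher dimensions, and the analogue of Theorem 2(b) and (c) for other regularizers.

## References

[1] C. Ai, O. Linton, K. Motegi, Z. Zhang. A unified framework for efficient estimation of general treatment models. *Quant. Econ.*, 2021.

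[2] M. T. Bahadori, E. Tchetgen Tchetgen, D. Heckerman. End-to-end balancing for causal continuous treatment-effect estimation. *ICML*, 2022.

[3] J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[4] M. Bożejko, B. Kümmerer, R. Speicher. $q$-Gaussian processes: non-commutative and classical aspects. *Comm. Math. Phys.*, 1997.

[5] E. M. Chirka. *Complex Analytic Sets*. Kluwer, 1989.

[6] I. Csiszár. $I$-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 1975.

[7] M. Csörnyei. Aronszajn null and Gaussian null sets coincide. *Israel J. Math.*, 1999.

[8] C. Fong, C. Hazlett, K. Imai. Covariate balancing propensity score for a continuous treatment. *Ann. Appl. Stat.*, 2018.

[9] J. Huling, N. Greifer, G. Chen. Independence weights for causal inference with continuous treatments. *JASA*, 2024.

[10] M.-L. T. Lee. Properties and applications of the Sarmanov family of bivariate distributions. *Comm. Statist. Theory Methods*, 1996.

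[11] S. Lee, Y. Ma, X. de Luna. Covariate balancing for causal inference on categorical and continuous treatments. arXiv:2103.00527.

[12] G. Martinet. A balancing weight framework for estimating the causal effect of general treatments. arXiv:2002.11276, 2020.

[13] J. Robins, M. Hernán, B. Brumback. Marginal structural models and causal inference in epidemiology. *Epidemiology*, 2000.

[14] M. Rosenlicht. Toroidal algebraic groups. *Proc. Amer. Math. Soc.*, 1961.

[15] T. Sei, K. Yano. Minimum information dependence modeling. arXiv:2206.06792.

[16] S. Sengupta, K. Imai. Balancing covariates for continuous treatments by exploiting continuity. arXiv:2610.41186, 2026.

[17] S. Tübbicke. Entropy balancing for continuous treatments. arXiv:2001.06281.

[18] B. Vegetabile et al. Nonparametric estimation of population average dose-response curves using entropy balancing weights for continuous exposures. arXiv:2003.02938.

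[19] Y. Wang, J. Zubizarreta. Minimal dispersion approximately balancing weights. *Biometrika*, 2020.

[20] A. Weinstein. Generalized axially symmetric potential theory. *Bull. Amer. Math. Soc.*, 1953.

[21] Q. Zhao, D. Percival. Entropy balancing is doubly robust. *J. Causal Inference*, 2017.

# Appendix

## A Proofs of the Propositions from Sections 2 and 3

### Proof of Proposition 1

Let $\psi$ be continuous, with $0<\psi<W$ and $\mathbb E_P[\psi h]=\mathbb E_Qh$ for all $h\in\mathcal H$. The empirical Gram matrix of a basis of $\mathcal H$ converges to an invertible matrix. Also $\mathbb E_{\hat Q}h-n^{-1}\sum_i(\psi h)(Z_i)\to0$ in probability for each $h$.

Solving a linear system therefore gives $\eta_n\in\mathcal H$, with $\|\eta_n\|_\infty=o_P(1)$, such that the weights $(\psi+\eta_n)(Z_i)/n$ balance $\mathcal H$ exactly and are feasible, with probability tending to one. By optimality of $\mathbf w$,

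$$
\frac n\lambda\mathrm{MMD}^2_{\mathcal K}+\frac1n\sum_i\rho(nw_i)\le\mathbb E_P\rho(\psi)+o_P(1).
$$

The choice $\psi=\phi$ is allowed, and $\rho$ is bounded below on $[0,W]$. Hence the MMD tends to zero, and $\sum_iw_ih(Z_i)\to\mathbb E_Qh$ for $h\in\mathcal H$.

Put $f=\rho'(\phi)$ and $D(a,b)=\rho(a)-\rho(b)-\rho'(b)(a-b)\ge0$. The last display and the law of large numbers give

$$
\frac1n\sum_iD(nw_i,\phi(Z_i))+\sum_iw_if(Z_i)-\mathbb E_Qf\le\mathbb E_P[\rho(\psi)-\rho(\phi)]+o_P(1). \tag{2}
$$

If $f\in\mathcal H$, take $\psi=\phi$. The first term of (2) then tends to zero. For $a\in[0,W]$, $b\in\phi(\mathcal Z)$ and $|a-b|\ge\epsilon$, the quantity $D(a,b)$ is bounded away from zero. This proves (a).

If $f\notin\mathcal H$, let $\eta\neq0$ be the residual of its $L^2(P)$ projection on $\mathcal H$, and take $\psi=\phi-\epsilon\eta$. Then $\mathbb E_P[\rho(\psi)-\rho(\phi)]=-\epsilon\,\mathbb E_P\eta^2+O(\epsilon^2)$, which is negative for small $\epsilon>0$. Now (2) proves (b). ∎

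### Proof of Proposition 2

Expand $c\in\mathcal H$ in the products of the bases $(1,a_j-\mathbb Ea_j)$ and $(1,b_k-\mathbb Eb_k)$. The equations (1) say exactly that the constant term is $1$ and the main effects vanish. ∎

### Proof of Proposition 3

We record a consequence of (1) and the strict monotonicity of $g$.

**Lemma 1.** *Let $c=g(f)$ be a design. If $x,x'\in\mathcal X$ and $f(\cdot,x)-f(\cdot,x')$ does not change sign on $\mathcal T$, then it vanishes on $\mathcal T$. The same holds with $t$ and $x$ exchanged.*

*Proof.* The continuous function $c(\cdot,x)-c(\cdot,x')$ does not change sign and has integral zero under $P_T$, which has full support. ∎

Let $f=a+bt+u^\top x+t\,e^\top x$ give a confounded design. Applying Lemma 1 with $x-x'\perp e$ shows that $u$ is a multiple of $e$. Since $f$ depends on $x$, we have $e\ne0$. So

$$
f=s_0+(t-t_0)(e^\top x-z_0)
$$

for some constants. By the second half of Lemma 1, $e^\top x-z_0$ takes both signs. Hence $s_0\in J$, and $\mathbb E\,g(s_0+(T-t_0)z)=1$ for $z$ near $0$. Differentiating gives

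$$
g^{(k)}(s_0)\,\mathbb E(T-t_0)^k=0,\qquad k\ge1 .
$$

The case $k=1$ gives $t_0=\mathbb ET$. The case $k=2$ gives $g''(s_0)=0$. This excludes entropy, where $g(s)=e^{1-s}$, and the quadratic regularizer, where $g(s)=2/s$.

Under the moment hypothesis, all derivatives of order $k\ge2$ vanish, so $g$ is affine. Then $\rho'(w)$ is affine in $1/w$, as claimed. ∎

### Proof of Proposition 4

(a) Let $p=\log c$. By analyticity, $\int e^{p(t,x)}P_T(dt)=1$ for all $x\in\mathbb R^{d_X}$. If $c\not\equiv1$, choose $v$ such that $p(t,sv)$ depends on $s$. It is then a nonconstant polynomial in $s$ for almost every $t$.

Let $M(s)=\max_{t\in\mathcal T}p(t,sv)$. As $s\to\infty$, the Lipschitz constant of $p(\cdot,sv)$ is $O(s^{\deg p})$. Integrating near a maximizer gives $e^{M(s)}=O(s^{d_T\deg p})$.

The function $M$ is semialgebraic, so it is eventually zero or asymptotic to $Cs^b$ for some $C\ne0$ and rational $b$ [3]. It is therefore bounded above. It follows that $p(t,sv)\to-\infty$ for almost every $t$. By dominated convergence the integral tends to $0$, a contradiction.

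(b) Let $B$ be a standard Brownian motion and $\zeta=\inf\{s:s+B_s^2=1\}\le1$. Let $R$ be the law of $B_\zeta$. Its support is $[-1,1]$, because $B$ stays close to any given straight path with positive probability. Since $\zeta=1-B_\zeta^2$, optional stopping for the martingale $e^{xB_s-x^2s/2}$ shows that

$$
P(dt\mid x)=e^{tx-x^2(1-t^2)/2}\,R(dt) \tag{3}
$$

is a probability for every $x$. Let $K=\int e^{t^2/2}dR$, and take both marginals equal to $K^{-1}e^{t^2/2}R(dt)$. Then

$$
c=K\exp\{tx+(t^2x^2-t^2-x^2)/2\}
$$

satisfies the first equation of (1) by (3), and the second by symmetry. ∎

## B Proof Of Theorem 1

Let $\Gamma=\operatorname{diag}(\gamma)$ and $\|y\|^2=\sum_jy_j^2/(\gamma_j^2-1)$. Let $\mathbb B$ be the closed Euclidean unit ball, and let $E=\{y:|\Gamma^{-1}y|<1\}\supset\mathbb B$. We have

$$
q_\gamma(u,v)=1-|u|^2+\|v-\Gamma u\|^2=1-|v|^2+\|u-\Gamma v\|^2. \tag{4}
$$

Thus $q_\gamma>0$ on $\mathbb B\times E$ and on $E\times\mathbb B$.

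**Lemma 2.** *Let $r<2\alpha+2$. Among probabilities $\mu$ with compact support in $E$, the potential $F_\mu(v)=\int q_\gamma(u,v)^{-\alpha}\mu(du)$ is constant on $\mathbb B$ if and only if $\mu=\nu_r$.*

*Proof. Constancy.* Put $\beta=\alpha-r/2>-1$. Fix $v\in E$ and let $u_0=\Gamma^{-1}v$. The gradient of $F_{\nu_r}$ at $v$ is a fixed matrix times

$$
\int_{\mathbb B}(u-u_0)\,q_\gamma(u,v)^{-\alpha-1}(1-|u|^2)^\beta\,du .
$$

Integrate along the chords $u=u_0+z\theta$, with $|\theta|=1$, $z\in\mathbb R$ and Jacobian $|z|^{r-1}$. Set

$$
y=1/z,\qquad S(y)=(1-|u_0|^2)y^2-2(u_0^\top\theta)y-1.
$$

Then $1-|u|^2=z^2S(y)$ and $q_\gamma=z^2(S(y)+\|\Gamma\theta\|^2)$. Since $r+2\beta=2\alpha$, the chord contributes $\theta$ times the absolutely convergent integral

$$
\int_{S>0}\operatorname{sgn}(y)\,S(y)^\beta\,(S(y)+\|\Gamma\theta\|^2)^{-\alpha-1}\,dy .
$$

The set $\{S>0\}$ consists of one positive and one negative half-line. Reflection about the vertex of $S$ exchanges them and preserves $S$. So the integral is zero.

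*Uniqueness.* Choose $k$ such that $\sigma=\mu-k\nu_r$ has zero potential on $\mathbb B$. Define

$$
\Psi(y,s)=\int(\|u-y\|^2+s)^{-\alpha}\sigma(du),\qquad G=\{(y,s):s\ge\max(0,1-|\Gamma^{-1}y|^2)\}.
$$

The function $\Psi$ is smooth near $G$ and tends to zero at infinity. By (4), it vanishes on $\Sigma=\{s=1-|\Gamma^{-1}y|^2\ge0\}$. Let $m=2\alpha+2-r>0$ and

$$
\mathcal L=\sum_j(\gamma_j^2-1)\partial_{y_j}^2+4s\,\partial_s^2+2m\,\partial_s .
$$

Direct differentiation gives

$$
\mathcal L(\|u-y\|^2+s)^{-b}=4b(b-\alpha)(\|u-y\|^2+s)^{-b-1}.
$$

Hence $\Psi_\epsilon=\pm\Psi+\epsilon(\|y\|^2+s)^{-\alpha-1}$ satisfies $\mathcal L\Psi_\epsilon>0$ on $G$. It is positive on $\Sigma$, so it attains its maximum over $G$.

At a maximum outside $\Sigma$ with $s>0$ we would have $\mathcal L\Psi_\epsilon\le0$. The same holds if $s=0$, because there $\partial_s\Psi_\epsilon\le0$ and $\partial^2_{y_j}\Psi_\epsilon\le0$. So the maximum lies on $\Sigma$, and letting $\epsilon\to0$ gives $\Psi=0$ on $G$.

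In particular $\int\Psi(y,1)\,\sigma(dy)=0$. This integral is a positive multiple of

$$
\int_0^\infty z^{\alpha-1}e^{-z}\iint e^{-z\|u-y\|^2}\sigma(du)\,\sigma(dy)\,dz .
$$

The inner double integral is a Gaussian integral of $|\hat\sigma|^2$, where $\hat\sigma$ is the Fourier transform. So $\sigma=0$, and comparing masses gives $k=1$. ∎

### Proof of Theorem 1

Well-specification means that $c=q^{-\alpha}$ for a polynomial $q$ of degree at most two that is positive on $\mathcal Z$. Lemma 2 and the symmetry of $q_\gamma$ show that the stated functions, once normalized, satisfy (1). It remains to prove the converse.

*Step 1: reduction.* Write $q=q_T(t)+q_X(x)-2t^\top Cx$. By Lemma 1, the derivative of $q$ in $x$ along $\ker C$ vanishes on an open set, hence everywhere. The same is true in $t$ along $\ker C^\top$.

Passing to the quotients, we may assume that $t,x\in\mathbb R^r$ and that $C$ is invertible. Here $r<2\alpha+2$ by hypothesis, and $r\ge1$ because the design is confounded. The supports remain convex with nonempty interior.

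*Step 2: normal form.* Let $O$ be the component containing $\mathcal X$ of the open set $\{x:q(\cdot,x)>0\text{ on }\mathcal T\}$. By analyticity, $\int q^{-\alpha}dP_T=1$ on $O$. Differentiating once and twice gives, on $O$,

$$
\int q^{-\alpha-1}\nabla_xq\,dP_T=0, \tag{5}
$$

$$
(\nabla_x^2q)\int q^{-\alpha-1}dP_T=(\alpha+1)\int q^{-\alpha-2}\,\nabla_xq\,\nabla_xq^\top dP_T .
$$

The map $t\mapsto\nabla_xq$ is an affine bijection, so $\nabla_x^2q$ is positive definite. By symmetry so is $\nabla_t^2q$. After linear changes of the two variables and a singular value decomposition,

$$
q=|t|^2+|x|^2-2t^\top\Gamma x+\text{affine terms},
$$

with $\Gamma=\operatorname{diag}(\gamma)$ and $\gamma_j>0$.

*Step 3: $\gamma_j>1$.* We have $\nabla_xq=2(x-x_*-\Gamma t)$ for some $x_*$. So (5) and convexity give $O\subset x_*+\Gamma\mathcal T$. Let $\ell_j$ denote width in the $j$th coordinate. Since $O$ is a neighborhood of $\mathcal X$, we get $\ell_j(\mathcal X)<\gamma_j\ell_j(\mathcal T)$. By symmetry $\ell_j(\mathcal T)<\gamma_j\ell_j(\mathcal X)$. Hence $\gamma_j>1$.

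*Step 4: the marginals.* The quadratic part of $q$ is now nondegenerate, so a translation removes the linear terms. The inclusions of Step 3 then give $\Gamma^{-1}\mathcal X\subset\mathcal T$ and $\Gamma^{-1}\mathcal T\subset\mathcal X$. Iterating them shows that $0\in\mathcal T\cap\mathcal X$, so $D=q(0,0)>0$.

Multiply the $j$th coordinate of both variables by $\sqrt{(\gamma_j^2-1)/D}$. This preserves the inclusions and turns $q$ into $Dq_\gamma$. For $u\in\mathcal T$, equation (4) gives

$$
0<q_\gamma(u,\Gamma^{-1}u)=1-|\Gamma^{-1}u|^2 .
$$

Thus $\mathcal T\subset E$, and $q>0$ on $\mathcal T\times\mathbb B$. The ball is connected and meets $\mathcal X$, so $\mathbb B\subset O$. Lemma 2 gives $P_T=\nu_r$, and by symmetry $P_X=\nu_r$. ∎

## C Proof Of Theorem 3

We use three standard facts.

- **(F1)** A nowhere vanishing regular function on a product of two irreducible complex varieties is a product of regular functions on the factors [14].
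- **(F2)** The common zero set of any family of entire functions on $\mathbb C^m$ is an analytic set. It is therefore discrete or contains a nonconstant holomorphic disc [5].
- **(F3)** A nonzero element of a normal Noetherian domain has finitely many divisors up to units. Indeed, an element is determined up to a unit by its valuations at the height-one primes, and only finitely many of these are nonzero.

**Blocks.** We first attach algebraic varieties to merely continuous functions. Given finitely many continuous complex functions of finite rank, collect all their factors into maps $u:\mathcal T\to\mathbb C^L$ and $v:\mathcal X\to\mathbb C^L$. Each of the given functions is a polynomial in $(u(t),v(x))$.

Let $A_i$ and $B_j$ be the finitely many irreducible components of the Zariski closures of $u(\mathcal T)$ and $v(\mathcal X)$. Put $\mathcal T_i=u^{-1}(A_i)$ and $\mathcal X_j=v^{-1}(B_j)$, and call the sets $\mathcal T_i\times\mathcal X_j$ *blocks*. They cover $\mathcal Z$. The sets $u(\mathcal T_i)$ and $v(\mathcal X_j)$ are Zariski dense in $A_i$ and $B_j$. So any finite product of them is dense in the corresponding product of varieties, which is irreducible.

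**Lemma 3.** *A continuous nowhere vanishing function $k$ that has rank one on every block has rank one on $\mathcal Z$.*

*Proof.* For $x,x'\in\mathcal X_j$, the map $t\mapsto k(t,x)/k(t,x')$ is constant on each $\mathcal T_i$. It is continuous and takes finitely many values on a connected set, so it is constant. Hence, for any $t,t'$, the map $x\mapsto k(t,x)/k(t',x)$ is constant on each $\mathcal X_j$. For the same reason it is constant on $\mathcal X$. ∎

The next lemma adapts the standard argument that an irreducible subvariety through the identity generates a closed subgroup in finitely many steps.

**Lemma 4.** *Let $S_1,S_2,\dots$ be subsets of a finite-dimensional complex vector space, each a common zero set of entire functions. Suppose that every sum $S_j+S_k$ lies in some $S_l$. Then either all the $S_k$ are countable, or one of them contains a complex affine line.*

*Proof.* If $S_k$ is uncountable, it contains a nonconstant holomorphic disc $z\mapsto f_z$ by (F2). Let $\Lambda$ be the span of the derivatives $f'_z$, and choose a basis $f'_{z_1},\dots,f'_{z_m}$. The map

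$$
(y_1,\dots,y_m)\mapsto f_{y_1}+\dots+f_{y_m}
$$

takes values in $mf_0+\Lambda$ and in a single $S_l$. By the inverse function theorem at $(z_1,\dots,z_m)$, its image contains an open subset of $mf_0+\Lambda$. By the identity theorem, $S_l$ contains all of $mf_0+\Lambda$. ∎

### Proof of part (a)

Call a function *additive* if it has the form $a(t)+b(x)$. Adding such a function to $f$ changes neither the rank nor the odds ratio of $e^f$. Let $\mathcal H_1$ be the complexification of a complement in $\mathcal H$ of its additive elements, and set

$$
S_k=\{f\in\mathcal H_1:\operatorname{rank}e^f\le k\}.
$$

This set is defined by the vanishing of minors of order $k+1$, which are entire in $f$. Moreover $S_j+S_k\subset S_{jk}$. By Lemma 4, it suffices to exclude a line $\{f_0+sh:s\in\mathbb C\}\subset S_k$ with $h\ne0$.

On such a line, for any points $(t_l,x_l)_{l\le k+1}$ and all $s$,

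$$
\sum_\pi\operatorname{sgn}(\pi)\exp\Big\{\sum_lf_0(t_l,x_{\pi(l)})+s\sum_lh(t_l,x_{\pi(l)})\Big\}=0,
$$

where $\pi$ runs over permutations. Exponentials in $s$ with distinct exponents are linearly independent. So some $\pi\neq\mathrm{id}$ has the same exponent as the identity. With $H=e^h$, this gives

$$
\prod_lH(t_l,x_l)=\prod_lH(t_l,x_{\pi(l)}). \tag{6}
$$

At this stage $\pi$ may depend on the points.

Form the blocks of the finite-rank functions $e^{f_0+h}$ and $e^{f_0}$, whose quotient is $H$. Fix a block, with varieties $A$ and $B$. After clearing denominators, (6) is a polynomial equation on $A^{k+1}\times B^{k+1}$. The finitely many zero sets, indexed by $\pi\ne\mathrm{id}$, cover a dense subset of this irreducible variety. Hence a single $\pi\ne\mathrm{id}$ satisfies (6) for all points of the block.

Choose $l$ with $\pi(l)\ne l$, and freeze all variables except $t_l$ and $x_l$. Then (6) says that $H(t_l,x_l)$ is a constant times $H(t_l,x_{\pi(l)})\,H(t_{\pi^{-1}(l)},x_l)$. So $H$ has rank one on each block, and on $\mathcal Z$ by Lemma 3.

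It follows that $h(t,x)+h(t',x')-h(t,x')-h(t',x)$ always lies in $2\pi i\mathbb Z$. By connectedness it vanishes. Thus $h$ is additive, so $h=0$, a contradiction. ∎

### Proof of parts (b) and (c)

Let $S$ be the set of positive $f\in\mathcal H$ for which $1/f$ has finite rank. Choose a basis $f_1,\dots,f_m\in S$ of its span, and form the blocks of the functions $c_l=1/f_l$. For $f=\sum_l\lambda_lf_l\in S$, we have

$$
\frac1f=\frac D{M_f},\qquad D=\prod_lc_l,\qquad M_f=\sum_l\lambda_l\prod_{l'\ne l}c_{l'} .
$$

Both $D$ and $M_f$ are polynomials in $(u,v)$, and neither vanishes on $\mathcal Z$.

Fix a block, with varieties $A$ and $B$. Let $\mathcal R=\mathbb C(A)\otimes_{\mathbb C}\mathbb C(B)$ be the tensor product of their function fields. It is a localization of the coordinate ring of a product of smooth affine open subsets of $A$ and $B$. So it is a normal Noetherian domain.

Since $c=1/f$ has finite rank, a maximal nonsingular minor on the block gives a representation there of the form

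$$
c(t,x)=\sum_{l,l'}\beta_{ll'}\,c(t,x_l)\,c(t_{l'},x).
$$

Each factor on the right is a rational function of $u(t)$ alone or of $v(x)$ alone, with a denominator that does not vanish on the block. By Zariski density, $D/M_f\in\mathcal R$. Thus every $M_f$ divides the same nonzero element $D$ of $\mathcal R$.

By (F3), and since there are finitely many blocks, $S$ splits into finitely many classes with the following property: if $f$ and $f'$ are in one class, then $M_f/M_{f'}$ is a unit of $\mathcal R$ for every block.

A unit of $\mathcal R$ is regular and nowhere zero on a product of nonempty Zariski open subsets of $A$ and $B$. By (F1), its $2\times2$ minors vanish there. After clearing the denominators $M_{f'}$, this is a polynomial identity, so it holds on all of $A^2\times B^2$. Hence $f/f'$ has rank one on every block. By Lemma 3, $f$ and $f'$ have the same odds ratio. This proves (b).

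For (c), form the blocks of $f$ and $1/f$. The two corresponding polynomials have product $1$ on each $A_i\times B_j$. By (F1) and Lemma 3, $f$ has rank one. ∎

## D Proofs Of Theorems 2 and 4

**Lemma 5.**

(a) *For $0\ne\psi\in C(\mathcal X)$, the set $\{\nu:\int\psi\,d\nu=0\}$ is negligible.*

(b) *Let $\theta\mapsto k_\theta\in C(\mathcal Z)$ be $C^1$ on an open subset of $\mathbb R^N$. The set of $\nu$ for which some $k_\theta$ of rank greater than $N+1$ satisfies $\int k_\theta(t,x)\,\nu(dx)=1$ for all $t$ is negligible.*

*Proof.* Fix $\nu_0$ and $(e_l)$ as in Definition 2. If $\int\psi e_l\,d\nu_0=0$ for all $l$, then $\psi-\int\psi\,d\nu_0$ is orthogonal to a dense subspace, so $\psi$ is constant. In (a), the variable $\int\psi\,d\nu_\xi$ is therefore a nonzero constant or has a density. This proves (a).

For (b), fix a countable dense subset of $\mathcal T$. If $k_\theta$ has rank greater than $N+1$, this subset contains $t_1,\dots,t_{N+1}$ such that the functions $k_\theta(t_j,\cdot)$ are linearly independent modulo constants. By the first paragraph, there are indices $l_1,\dots,l_{N+1}$ for which

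$$
M(\theta)=\Big(\int k_\theta(t_j,x)\,e_{l_i}(x)\,\nu_0(dx)\Big)_{j,i}
$$

is invertible. There are countably many choices of $(t_j)$ and $(l_i)$, so we may fix one.

Consider the event that, for some $\theta$ with $M(\theta)$ invertible, $\int k_\theta(t_j,\cdot)\,d\nu_\xi=1$ for all $j$. It is the projection of a $\sigma$-compact set, hence measurable. Condition on the $\xi_l$ with $l\notin\{l_1,\dots,l_{N+1}\}$. On the event,

$$
(\xi_{l_i})_i=M(\theta)^{-1}y(\theta)
$$

for some $\theta$, where $y$ is a $C^1$ function. A $C^1$ image in $\mathbb R^{N+1}$ of an open subset of $\mathbb R^N$ is Lebesgue null. So the event has probability zero. ∎

**Lemma 6.** *Let $\mathcal A,\mathcal U\subset C(\mathcal T)$ be finite-dimensional, and suppose that all elements of $\mathcal A$ vanish at a point $t_0$. Then at most countably many $a\in\mathcal A$ satisfy $e^a\in\mathcal U$. The same holds on $\mathcal X$.*

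*Proof.* Complexify both spaces, and let $\mathcal U_k$ be the span of products of $k$ elements of $\mathcal U$. The set $S_k=\{a\in\mathcal A:e^a\in\mathcal U_k\}$ is the common zero set of the entire functions $a\mapsto\ell(e^a)$, where $\ell$ runs over the continuous functionals annihilating $\mathcal U_k$. Also $S_j+S_k\subset S_{j+k}$.

Suppose $S_k$ contains $a_0+sh$ for all $s\in\mathbb C$. Differentiating in $s$ gives $h^me^{a_0}\in\mathcal U_k$ for all $m$. So $h$ satisfies a nonzero polynomial equation and takes finitely many values. By connectedness, $h\equiv h(t_0)=0$. Lemma 4 now gives the claim. ∎

### Proof of Theorem 2

(a) Apply Lemma 5(b) to $f\mapsto g(f)$ on the open set $\{f\in\mathcal H:f(\mathcal Z)\subset J\}$, using the second equation of (1). From now on we may assume that $c$ has finite rank.

(b) By Theorem 3(a), there is a countable family of finite-rank functions $c_0=e^{f_0}$, $f_0\in\mathcal H$, representing all the possible odds ratios. Fix $(t_0,x_0)\in\mathcal Z$. For one of these functions,

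$$
c(t,x)=K\,c_0(t,x)\,e^{-a(t)-b(x)},\qquad K>0,\quad a(t_0)=b(x_0)=0,\quad a+b\in\mathcal H .
$$

The functions $a$ and $b$ lie in finite-dimensional spaces determined by $\mathcal H$. By (1), $e^a$ lies in the span of the sections $c_0(\cdot,x)$, and $e^b$ lies in the span of the sections $c_0(t,\cdot)$. These spans are finite-dimensional and do not depend on the marginals.

By Lemma 6, $c$ is therefore a multiple of one of countably many functions $c^*$ that depend only on $\mathcal H$. If the design is confounded, $c^*$ depends on $t$. For each such $c^*$, fix $t,t'$ with $\psi=c^*(t,\cdot)-c^*(t',\cdot)\ne0$. Then (1) forces $\int\psi\,dP_X=0$. By Lemma 5(a), the union of these countably many conditions is negligible.

(c) Theorem 3(b) gives the finite list. Uniqueness for given marginals is classical [6], and we recall the argument. Suppose $c$ and $\tilde c$ have the same marginals and odds ratio. Then $\log(\tilde c/c)$ is additive, so

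$$
\int(\tilde c-c)\log(\tilde c/c)\,dQ=0,
$$

which forces $\tilde c=c$.

If all features have finite rank, Theorem 3(c) shows that $c$ has rank one. It then has the same odds ratio as the constant $1$, so $c\equiv1$. ∎

### Proof of Theorem 4

Now $c=\omega(t)g(f)$, and the second equation of (1) determines $\omega$:

$$
c(t,x)=\frac{g(f(t,x))}{\int g(f(t,x'))\,P_X(dx')} .
$$

For fixed $P_X$, this is a $C^1$ function of $f$. Lemma 5(b), with $t$ and $x$ exchanged, gives (a). The functions $c$ and $g(f)$ have the same rank and odds ratio, so (c) follows as before.

For (b), write $g(f)=Kc_0e^{-a-b}$ as in the previous proof. The first equation of (1) still puts $e^b$ in the span of the sections $c_0(t,\cdot)$. By Lemma 6, there are countably many possible pairs $(c_0,b)$. Each pair determines

$$
c=\frac{c_0\,e^{-b}}{\int c_0\,e^{-b}\,dP_X}.
$$

If this $c$ is confounded, then $P_T$ must annihilate a fixed nonzero function $c(\cdot,x)-c(\cdot,x')$. Lemma 5(a), applied on $\mathcal T$, completes the proof. ∎
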